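\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts,dsfont,bm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Epr}{\mathbb{E}_{\rm pr}}
\newcommand{\Etr}{\mathbb{E}_{\rm tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Out}{\mathcal{T}^{\rm out}}
\newcommand{\In}{\mathcal{T}^{\rm in}}
\newcommand{\DS}{D_{\bar{\mathcal{S}}}}
\newcommand{\sS}{\sigma_{\bar{\mathcal{S}}}}
\newcommand{\Reg}{{\rm Reg}}

\begin{document}

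\title{Skipping without Time Stamps: Parameter-Free\\ Best-of-Both-Worlds Bandits with Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the multi-armed bandit (MAB) with unknown delays, in which feedback reveals an arm and its loss, but not the slot in which the arm was played. For this setting, Li, Chen, and Giannakis obtained ${\cal O}\big(\sqrt{K\bar d(T+D)\ln K}\big)$ regret with $K$ arms, using parameters tuned to the horizon $T$, the overall delay $D$, and the maximum delay $\bar d$. A few very late observations are enough to spoil any bound that grows with $D$, and without time stamps the learner cannot tell which observations these are. A dithered follow-the-regularized-leader (DFTRL) algorithm is developed here that nevertheless has regret
${\cal O}\big(\sqrt{KT}+\min_{\cS}\{|\cS|+\sqrt{\DS\ln K}\}\big)$,
where $\cS$ ranges over all sets of slots and $\DS$ is the overall delay outside $\cS$. This is the skipping bound that Zimmert and Seldin obtained \emph{with} time stamps, and it is known to be optimal for non-increasing delay sequences. DFTRL needs to know only $K$, stores ${\cal O}(K)$ numbers, and tolerates lost feedback. The same algorithm has regret logarithmic in $T$, plus a delay term, when the losses are stochastic.
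\end{abstract}

\section{Introduction}

In many uses of the multi-armed bandit (MAB), the outcome of a decision is reported late and cannot be traced to the decision that caused it. A purchase identifies the advertised product but perhaps not the impression, and a report from a remote device may name a configuration but not the request. Li, Chen, and Giannakis \cite{li2019} formalized this as MAB with \emph{unknown delays}: the learner receives arm--loss pairs without time stamps. The usual importance-weighted estimator is then unavailable, because the learner does not know with what probability the reported arm was drawn.

Delays in such systems are also uneven. Most reports are prompt, while a few are very late or never arrive. With time stamps, the learner can \emph{skip} the latter at a cost of one unit of regret each \cite{thune2019,zimmert2020}. The price of delay then drops from $\sqrt{D\ln K}$ to
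\begin{equation}\label{eq.Lambda}
\Lambda_T:=\min_{\cS\subseteq[T]}\Big\{|\cS|+\sqrt{\DS\ln K}\Big\},\qquad \DS:=\sum_{t\in[T]\setminus\cS}d_t
\end{equation}
where $d_t$ is the delay of slot $t$ and $D:=\sum_{t=1}^Td_t$. The gain can be polynomial. For fixed $K$, if the first $\sqrt T$ reports are held until the end and all others are immediate, then $\sqrt D$ has order $T^{3/4}$, whereas $\Lambda_T\le\sqrt T$ \cite{thune2019}.

Skipping appears to need exactly the information that unknown delays remove. This paper shows that it does not. The learner can perturb its sampling distribution by a small zero-mean random signal, a \emph{dither}, and compare for each arm the number of pulls with the number of reports. The mismatch measures how much feedback is stale, although it does not identify any stale report. This measurement suffices both to correct the loss estimates and to tune the learning rate.

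\subsection{Related works}
Prior results fall into two groups, according to whether feedback is time stamped.

\textbf{Delayed MAB without time stamps.} The closest work is \cite{li2019}. Theorem 1 of its arXiv version gives the DEXP3 algorithm a regret of ${\cal O}\big(\sqrt{K\bar d(T+D)(1+\ln K)}\big)$, with parameters that depend on $T$, $D$, and $\bar d=\max_td_t$. The conference version reports $\tilde{\cal O}\big(\sqrt{K(T+D)}\big)$. DEXP3 was extended to multiple plays in \cite{odeyomi2020}. Algorithms for the harder model of composite anonymous feedback also apply, and give $\tilde{\cal O}\big(\sqrt{K\bar dT}\big)$ when $\bar d$ is known \cite{cesa2018,cesa2022}. All these bounds are at least of order $\sqrt D$. For stochastic losses, unstamped reports with reward-dependent delays are studied in \cite{han2026}.

\textbf{Delayed MAB with time stamps.} Following \cite{joulani2013,cesa2016}, a regret of ${\cal O}\big(\sqrt{(KT+D)\ln K}\big)$ was shown in \cite{thune2019,bistritz2019}, and skipping was introduced in \cite{thune2019}. Zimmert and Seldin \cite{zimmert2020} obtained ${\cal O}(\sqrt{KT}+\Lambda_T)$ with no prior knowledge, and a matching lower bound for non-increasing delays is given in \cite{masoudian2022}. Best-of-both-worlds algorithms, which also have logarithmic regret on stochastic losses, were developed in \cite{masoudian2022,masoudian2024,schlisselberg2025}. Each gives up something in the adversarial case. The algorithm of \cite{masoudian2022} needs $\bar d$ and pays an additional $\bar dK^{1/3}\ln K$. The bound of \cite{masoudian2024} has additional terms, one of which is $K$ times the largest number of pending reports. The algorithm of \cite{schlisselberg2025} needs $T$ and has $\sqrt{KT\ln T}$ in place of $\sqrt{KT}$.

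\subsection{Contributions}
The paper makes three contributions.

\textbf{c1)} A dithered follow-the-regularized-leader (DFTRL) algorithm is developed for MAB with unknown delays. Its only input is $K$, and it stores ${\cal O}(K)$ numbers however many reports are pending.

\textbf{c2)} For arbitrary losses and arbitrary, possibly infinite, delays, DFTRL has regret ${\cal O}(\sqrt{KT}+\Lambda_T)$ (Theorem \ref{thm.adv}). This improves Theorem 1 of \cite{li2019} under weaker assumptions, and it can be polynomially smaller than any bound of order $\sqrt D$.

\textbf{c3)} For stochastic losses, the same algorithm has logarithmic regret plus a delay term that again allows skipping (Theorem \ref{thm.sto}). To our knowledge, no published algorithm combines logarithmic regret with the exact order $\sqrt{KT}+\Lambda_T$, even with time stamps.

\textbf{Notational conventions.} Vectors are bold, $[n]:=\{1,\ldots,n\}$, and $\Delta_K$ is the probability simplex in $\mathbb R^K$. We write $\one(\cdot)$ for an indicator, $(x)_+:=\max\{x,0\}$, and $\Pi[x]$ for the point of $[-1/4,1/4]$ nearest to $x$. The symbol ${\cal O}(\cdot)$ hides only universal constants.

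\section{Problem statements}

\subsection{MAB with unknown delays}
There are $K\ge2$ arms. In slot $t$, the learner draws an arm $a_t$ and incurs the loss $l_t(a_t)$. At the end of the slot, it receives the unordered multiset of \emph{reports}
\begin{equation}
\cL_t:=\big\{(a_s,l_s(a_s)):\ s+d_s=t\big\}.
\end{equation}
Neither $s$ nor $d_s$ is revealed. This is the feedback used by DEXP3 \cite{li2019}. The following assumption is in force throughout.

\begin{assumption}\label{as.1}
The losses $\bm l_t\in[0,1]^K$ and the delays $d_t\in\{0,1,2,\ldots\}\cup\{\infty\}$ are chosen before the game starts, independently of the learner's randomization.
\end{assumption}

The value $d_t=\infty$ models a lost report. Performance is measured by
\begin{equation}\label{eq.reg}
\Reg_T:=\max_{k\in[K]}\E\bigg[\sum_{t=1}^T\big(l_t(a_t)-l_t(k)\big)\bigg]
\end{equation}
which for deterministic losses is the regret of \cite{li2019}. Besides \eqref{eq.Lambda}, we use the largest number of reports from outside a set $\cS\subseteq[T]$ that are pending at the same time,
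\begin{equation}
\sS:=\max_{t\le T}\big|\{s\in[t]\setminus\cS:\ s+d_s>t\}\big|.
\end{equation}

\subsection{Why do existing algorithms not attain $\Lambda_T$ without time stamps?}
There are two obstacles. The first is estimation. DEXP3 divides a reported loss by the \emph{current} probability of its arm. The analysis needs this probability to be within a constant factor of the one used in the original slot, and it enforces this by limiting each update according to $\bar d$. Thus one late report slows down learning in all slots.

The second obstacle is tuning. The learner can count the reports it receives, but these counts do not determine $\Lambda_T$. Let one delay sequence have $d_t=\infty$ for $t\le m$ and $d_t=0$ afterwards, and let another have $d_t=m$ for all $t$. Both deliver nothing in the first $m$ slots and one report in every later slot. Yet $\Lambda_T\le m$ for the first, while $\Lambda_T=\min\{T,\sqrt{mT\ln K}\}$ for the second. The skipping rule of \cite{zimmert2020} separates the two by the ages of the pending reports, which are hidden here. DFTRL uses the arm labels of the reports instead.

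\section{DFTRL for Delayed MAB}

DFTRL groups slots into \emph{frames} of random length. Frame $b$ is $\cT_b:=\{t_{b-1}+1,\ldots,t_b\}$, with $t_0=0$. Between frames, the learner keeps a score vector $\bm G_b\in\mathbb R^K$ and the accumulated mismatch $U_b\ge0$. At the start of frame $b$, it sets
\begin{equation}\label{eq.par}
M_b:=1+\Big\lfloor\frac{U_b}{\ln K}\Big\rfloor,\qquad \beta_b:=1000M_b,\qquad \alpha_b:=\sqrt{t_{b-1}+M_b}
\end{equation}
and computes the base distribution
\begin{equation}\label{eq.ftrl}
\bm p_b:=\argmax_{\bm x\in\Delta_K}\big\{\bm x^\top\bm G_b+H_b(\bm x)\big\},\qquad
H_b(\bm x):=\beta_b\sum_{k=1}^Kx_k\ln\frac1{x_k}+4\alpha_b\Big(\sum_{k=1}^K\sqrt{x_k}-1\Big).
\end{equation}
The maximizer is unique and has positive entries $p_b(k)$. The learner then draws the frame length $N_b$ uniformly from $[M_b]$. An independent fair coin makes the frame a \emph{probing} frame or a \emph{tracking} frame.

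When only one frame is discussed, we drop $b$ and write entries as subscripts, so that $p_k=p_b(k)$. Define
\begin{equation}\label{eq.defs}
w_k:=\beta+\frac{\alpha}{\sqrt{p_k}},\qquad c_k(j):=\one(j=k)-p_k,\qquad q_k(\bm z):=p_k\big(1+z_k-\bm p^\top\bm z\big).
\end{equation}
The number $w_k$ is the inverse learning rate of arm $k$, and $w_k\ge1000M\ge1000N$. For $\bm z\in[-1/4,1/4]^K$, the vector $\bm q(\bm z)$ is a distribution with
\begin{equation}\label{eq.ratio}
p_k/2\le q_k(\bm z)\le3p_k/2,\qquad\forall k.
\end{equation}
Both types of frame sample from distributions of this form.

\textbf{Probing frames.} The learner draws a dither $\bm\xi$ uniformly from $\{-1,1\}^K$, and samples every arm of the frame independently from $\bm q:=\bm q(\bm\xi/4)$. At the end of the frame, it estimates the advantage of arm $k$ over $\bm p$ by
\begin{equation}\label{eq.rhat}
\hat r_k:=-\frac1{p_k}\sum_{t\in\cT}\ \sum_{(j,l)\in\cL_t}\frac{p_j}{q_j}\,l\,c_k(j).
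\end{equation}
As $\bm q$ is constant over the frame, only reports that cross a frame boundary bias this estimate. To measure them, let $\nu_j$ be the number of pulls of arm $j$ in the frame minus the number of reports with label $j$ received in the frame. The mismatch is
\begin{equation}\label{eq.V}
v_k:=\sum_{j=1}^K|c_k(j)|\,|\nu_j|,\qquad V:=\sum_{k=1}^Kv_k=2\sum_{j=1}^K(1-p_j)|\nu_j|.
\end{equation}
The score of arm $k$ is then incremented by
\begin{equation}\label{eq.Y}
Y_k:=\min\Big\{\hat r_k+\frac{34v_k}{p_k}+\epsilon_k,\ \frac{w_k}2\Big\},\qquad
\epsilon_k:=\min\Big\{\frac{1500N(1-p_k)}{p_kw_k},\ \frac{w_k}8\Big\}.
\end{equation}
The bonus $34v_k/p_k$ offsets the bias. The cap $w_k/2$ keeps the update stable when a burst of stale reports arrives, and $\epsilon_k$ offsets the effect of the cap.

\textbf{Tracking frames.} Holding a distribution fixed for a whole frame is costly when some arm is consistently better during that frame. Tracking frames earn this cost back. In slot $t$, the learner samples from $\bm q(\bm z_t)$, where
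\begin{equation}\label{eq.z}
z_{t,k}:=\Pi\bigg[-\eta_k\sum_{s\in\cT,\,s<t}\ \sum_{(j,l)\in\cL_s}l\,c_k(j)\bigg],\qquad\eta_k:=\frac{40}{p_kw_k}.
\end{equation}
This update does not use the probability with which a reported arm was drawn. In a tracking frame we set $\bm Y:=\bm0$ and $V:=0$. Algorithm \ref{alg} collects the steps. All sums above can be accumulated as reports arrive, so ${\cal O}(K)$ stored numbers suffice.

\begin{algorithm}[t]
\caption{\textbf{DFTRL}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $t_0=0$, $\bm G_1=\bm0$, $U_1=0$.
\For{$b=1,2,\ldots$}
\State Compute $M_b$ and $\bm p_b$ from \eqref{eq.par}--\eqref{eq.ftrl}.
\State Draw $N_b$ uniformly from $[M_b]$, set $t_b=t_{b-1}+N_b$, and toss a fair coin.
\If{heads (probing frame)}
\State Draw $\bm\xi$, and play $a_t\sim\bm q(\bm\xi/4)$ for $t\in\cT_b$.
\State Compute $V_b$ and $\bm Y_b$ from \eqref{eq.rhat}--\eqref{eq.Y}.
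\Else\ (tracking frame)
\State Play $a_t\sim\bm q(\bm z_t)$ for $t\in\cT_b$, with $\bm z_t$ from \eqref{eq.z}. Set $V_b=0$ and $\bm Y_b=\bm0$.
\EndIf
\State Set $\bm G_{b+1}=\bm G_b+\bm Y_b$ and $U_{b+1}=U_b+V_b$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients are borrowed. The hybrid regularizer, and the tuning of its entropy part by an observable count, come from \cite{zimmert2020}. Optimistic biasing goes back to EXP3.P \cite{auer2002}, and freezing the play over periods of random length is used in \cite{cesa2018}. Injecting a private random signal to expose replayed data is the idea of watermarking in control \cite{mo2015,satchidanandan2017}. The direction $l\,c_k(j)$ is the classical policy-gradient direction \cite{williams1992}; see \cite{zimmert2024} for adversarial bandits without importance weights. What is new here is the use of dithered pull--report mismatches as a bonus and a tuning signal, and the pairing of probing with tracking frames.
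\end{remark}

\section{A Common Framework for Regret Analysis}

Both regret bounds follow from one inequality, which controls the regret through the accumulated mismatch. We first derive it for fixed losses and delays, and then apply it to the two regimes. All proofs are in the supplementary document.

\subsection{From Slots to Frames}\label{sec.frames}

Fix $T$. Replace $d_t$ by $\min\{d_t,T-t\}$ for $t\le T$. This changes none of $a_1,\ldots,a_T$, and it does not increase $\DS$ or $\sS$. For the analysis, continue the game beyond $T$ with zero delays and any fixed losses in $[0,1]^K$. Let $B$ be the frame that contains slot $T$.

Let $\cF_b$ be generated by the learner's draws in frames $1,\ldots,b-1$. It determines $t_{b-1}$, $M_b$, $\bm p_b$, and the event $\{b\le B\}=\{t_{b-1}<T\}$. We write $\Epr$ for expectation given $\cF_b$, given $N_b$, and given that frame $b$ is probing. The symbol $\Etr$ is its analogue for tracking. The slots whose reports leave or enter the frame are
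\begin{equation}
\Out_b:=\{s\in\cT_b:\ s+d_s>t_b\},\qquad\In_b:=\{s\le t_{b-1}:\ s+d_s\in\cT_b\}.
\end{equation}
Dropping $b$ again, define
\begin{gather}
\rho_k:=p_k(1-p_k),\qquad n:=|\Out|,\qquad \bar n:=\E[n\,|\,\cF_b],\qquad J_k:=\sum_{s\in\In}|c_k(a_s)|,\label{eq.fr1}\\
r_k:=\sum_{t\in\cT}\big(\bm p^\top\bm l_t-l_t(k)\big),\qquad Q:=\sum_{k=1}^K\frac{p_kr_k^2}{w_k},\qquad\kappa:=\sum_{k=1}^K\frac{1-p_k}{w_k}.\label{eq.fr2}
\end{gather}
Every quantity in \eqref{eq.fr1}--\eqref{eq.fr2} is determined by $\cF_b$ and $N_b$. In particular, none depends on the type of the frame or on the dither.

Incoming reports could cancel outgoing ones in the counts $\nu_j$. The first lemma shows that they cannot do so on average, because only the outgoing reports carry the current dither.

\begin{lemma}\label{lem.detect}
For every arm $k$, we have $\rho_kn\le4\,\Epr[v_k]$ and $J_k\le9\,\Epr[v_k]$.
\end{lemma}

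As a consequence, the score increments are optimistic whatever the delays are.

\begin{lemma}\label{lem.opt}
For every arm $k$, we have $\Epr[Y_k]\ge r_k$.
\end{lemma}

The cost of this optimism is measured by the potential $\Psi_b(\bm G):=\max_{\bm x\in\Delta_K}\{\bm x^\top\bm G+H_b(\bm x)\}$.

\begin{lemma}\label{lem.cost}
A probing frame satisfies
$\Epr\big[\Psi(\bm G+\bm Y)-\Psi(\bm G)\big]\le8Q+4516N\kappa+204\,\Epr[V]$.
\end{lemma}

The term $Q$ is the cost of holding the distribution fixed, and it can be proportional to the frame length. Tracking frames produce the same term with the opposite sign.

\begin{lemma}\label{lem.track}
A tracking frame satisfies
\begin{equation}
\Etr\bigg[\sum_{t\in\cT}\big(l_t(a_t)-\bm p^\top\bm l_t\big)\bigg]\le-16Q+60N\kappa+0.12\sum_{k=1}^K\big(J_k+3\rho_k\bar n\big).
\end{equation}
\end{lemma}

Averaging over the coin cancels $Q$, and gives the inequality on which both theorems rest.

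\begin{lemma}\label{lem.master}
Let $C:=10^4$. Then $t_B\le7T$ always, and for every arm $k$,
\begin{equation}\label{eq.master}
\E\bigg[\sum_{t=1}^{t_B}\big(l_t(a_t)-l_t(k)\big)\bigg]\le C\,\E\bigg[\ln K+U_{B+1}+\sum_{b=1}^B\sum_{t\in\cT_b}\sum_{j\ne k}\sqrt{\frac{p_b(j)}t}\bigg].
\end{equation}
\end{lemma}

It remains to bound $U_{B+1}$. Its growth limits itself: mismatch lengthens the frames, and fewer reports cross the boundaries of longer frames. Moreover, a report leaves at most one frame and enters at most one, however late it is. This is why skipping needs no explicit rule.

\begin{lemma}\label{lem.U}
For every $\cS\subseteq[T]$, every integer $m\ge1$, and every arm $k$,
\begin{equation}\label{eq.U}
\E[U_{B+1}]\le m\ln K+4|\cS|+6\sS+\frac1m\min\bigg\{16\DS,\ 20\,\sS\,\E\bigg[\sum_{b=1}^BN_b\big(1-p_b(k)\big)\bigg]\bigg\}.
\end{equation}
\end{lemma}

\subsection{Regret Analysis for Adversarial Losses}

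\begin{theorem}\label{thm.adv}
Under Assumption \ref{as.1}, for every sequence of losses and delays and every $T\ge1$, DFTRL guarantees
\begin{equation}
\Reg_T={\cal O}\bigg(\sqrt{KT}+\min_{\cS\subseteq[T]}\Big\{|\cS|+\sqrt{\DS\ln K}\Big\}\bigg).
\end{equation}
\end{theorem}

The choice $\cS=\emptyset$ already improves the bound of \cite{li2019}. The main gain comes from other choices of $\cS$, as in the following two cases.

\begin{corollary}\label{cor}
Without being told any of the parameters below, DFTRL has the following guarantees.

i) If all but $m$ of the first $T$ slots have delay at most $d$, then $\Reg_T={\cal O}\big(\sqrt{KT}+\sqrt{dT\ln K}+m\big)$.

ii) If the delays are random with $\Pr(d_t>x)\le x^{-\lambda}$ for all $t$, all $x\ge1$, and some $\lambda\in(0,1)$, then $\Reg_T={\cal O}\big(\sqrt{KT}+T^{1/(1+\lambda)}\sqrt{(\ln K)/(1-\lambda)}\big)$.
\end{corollary}

For i.i.d.\ delays whose tail has order $x^{-\lambda}$, the overall delay has order $T^{2-\lambda}$ even after truncation at the horizon. With $\lambda=1/2$ and fixed $K$, a bound of order $\sqrt D$ thus gives $T^{3/4}$, whereas Corollary \ref{cor} gives $T^{2/3}$.

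\begin{remark}
For every non-increasing delay sequence with $d_t\le T+1-t$, the minimax regret is $\Omega(\Lambda_T)$, even with full information and time stamps \cite[Sec.~6]{masoudian2022}. It is also $\Omega(\sqrt{KT})$ under bandit feedback when $T\ge K$ \cite{auer2002}. For $T\ge K$, Theorem \ref{thm.adv} is therefore optimal up to a constant on each such sequence. We do not claim optimality for every other ordering of the delays.
\end{remark}

\subsection{Regret Analysis for Stochastic Losses}

\begin{assumption}\label{as.2}
The delays are fixed, and the vectors $\bm l_t$ are i.i.d. There is an arm $k^*$ such that $\gamma_j:=\E[l_t(j)-l_t(k^*)]>0$ for all $j\ne k^*$. Let $\gamma_{k^*}:=0$ and $\gamma_{\min}:=\min_{j\ne k^*}\gamma_j$.
\end{assumption}

With $k=k^*$, the last terms of \eqref{eq.master} and \eqref{eq.U} are small whenever the regret is small. The self-bounding technique of \cite{wei2018,zimmert2021} then gives the following result.

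\begin{theorem}\label{thm.sto}
Under Assumptions \ref{as.1} and \ref{as.2}, for every $T\ge1$, the same algorithm guarantees
\begin{equation}
\Reg_T={\cal O}\bigg(\sum_{j\ne k^*}\frac{1+\ln T}{\gamma_j}+\min_{\cS\subseteq[T]}\Big\{|\cS|+\frac{\sS\ln K}{\gamma_{\min}}\Big\}\bigg).
\end{equation}
\end{theorem}

The first term is the usual rate without delays. In the setting of Corollary \ref{cor} i), the second term is at most $m+d\ln K/\gamma_{\min}$. This term is not claimed to be optimal. With time stamps and a known horizon, \cite{schlisselberg2025} obtains a delay term with no inverse gap, together with the weaker adversarial bound noted earlier.

\section{Conclusions}
The skipping bound for delayed MAB can be attained without time stamps and without knowledge of the horizon or the delays, by an algorithm that also has logarithmic regret on stochastic losses. The timing information that it needs is recovered from arm labels through dithering. The guarantees hold in expectation, and their constants are large and have not been optimized. The analysis uses the fact that delays do not react to the arms played. Removing this restriction, and sharpening the stochastic delay term, are left open.

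\begin{thebibliography}{99}
\bibitem{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Computing}, vol.~32, no.~1, pp.~48--77, 2002.
\bibitem{bistritz2019} I.~Bistritz, Z.~Zhou, X.~Chen, N.~Bambos, and J.~Blanchet, ``Online EXP3 learning in adversarial bandits with delayed feedback,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{cesa2022} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' \emph{J. Machine Learning Res.}, vol.~23, 2022.
\bibitem{cesa2018} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' in \emph{Proc. COLT}, 2018, pp.~750--773.
\bibitem{cesa2016} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora, ``Delay and cooperation in nonstochastic bandits,'' in \emph{Proc. COLT}, 2016, pp.~605--622.
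\bibitem{han2026} Z.~Han, ``Regret without optimal-arm feedback under reward-dependent delays,'' arXiv:2611.11494, 2026.
\bibitem{joulani2013} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Online learning under delayed feedback,'' in \emph{Proc. ICML}, 2013, pp.~1453--1461.
\bibitem{joulani2016} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{Proc. AAAI}, 2016, pp.~1744--1750.
\bibitem{li2019} B.~Li, T.~Chen, and G.~B. Giannakis, ``Bandit online learning with unknown delays,'' arXiv:1807.03205, 2018; conference version in \emph{Proc. AISTATS}, 2019, pp.~993--1002.
\bibitem{masoudian2022} S.~Masoudian, J.~Zimmert, and Y.~Seldin, ``A best-of-both-worlds algorithm for bandits with delayed feedback,'' in \emph{Proc. NeurIPS}, 2022; arXiv:2206.14906.
\bibitem{masoudian2024} S.~Masoudian, J.~Zimmert, and Y.~Seldin, ``A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays,'' in \emph{Proc. NeurIPS}, 2024; arXiv:2308.10675.
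\bibitem{mo2015} Y.~Mo, S.~Weerakkody, and B.~Sinopoli, ``Physical authentication of control systems: Designing watermarked control inputs to detect counterfeit sensor outputs,'' \emph{IEEE Control Systems Magazine}, 2015.
\bibitem{odeyomi2020} O.~T. Odeyomi, ``Unknown delay for adversarial bandit setting with multiple play,'' arXiv:2010.00161, 2020.
\bibitem{quanrud2015} K.~Quanrud and D.~Khashabi, ``Online learning with adversarial delays,'' in \emph{Proc. NeurIPS}, 2015, pp.~1270--1278.
\bibitem{satchidanandan2017} B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, 2017; arXiv:1606.08741.
\bibitem{schlisselberg2025} O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour, ``Improved best-of-both-worlds regret for bandits with delayed feedback,'' arXiv:2505.24193, 2025.
\bibitem{thune2019} T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin, ``Nonstochastic multiarmed bandits with unrestricted delays,'' in \emph{Proc. NeurIPS}, 2019.
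\bibitem{wei2018} C.-Y. Wei and H.~Luo, ``More adaptive algorithms for adversarial bandits,'' in \emph{Proc. COLT}, 2018.
\bibitem{williams1992} R.~J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Machine Learning}, vol.~8, pp.~229--256, 1992.
\bibitem{zimmert2024} J.~Zimmert and T.~V. Marinov, ``Incentive-compatible bandits: Importance weighting no more,'' arXiv:2405.06480, 2024.
\bibitem{zimmert2020} J.~Zimmert and Y.~Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' in \emph{Proc. AISTATS}, 2020; arXiv:1910.06054.
\bibitem{zimmert2021} J.~Zimmert and Y.~Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{J. Machine Learning Res.}, vol.~22, 2021.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\large\bf Supplementary Document for ``Skipping without Time Stamps''}
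\end{center}

\section{Basic relations within a frame}

Direct computation from \eqref{eq.defs} gives
\begin{equation}\label{eq.id1}
\sum_kc_k(j)=0,\qquad\sum_k|c_k(j)|=2(1-p_j),\qquad\sum_jp_j|c_k(j)|=2\rho_k,\qquad\sum_jp_jc_k(j)^2=\rho_k.
\end{equation}
For $\bm z\in[-1/4,1/4]^K$, it also gives
\begin{equation}\label{eq.id2}
\sum_jq_j(\bm z)c_k(j)=q_k(\bm z)-p_k=\rho_kz_k-p_k\sum_{j\ne k}p_jz_j\in\Big[-\frac{\rho_k}2,\frac{\rho_k}2\Big].
\end{equation}
The reports received during a frame come from the slots in $(\cT\setminus\Out)\cup\In$. Hence
\begin{equation}\label{eq.nu}
\nu_j=\sum_{s\in\Out}\one(a_s=j)-\sum_{s\in\In}\one(a_s=j).
\end{equation}

Now consider a probing frame. Given $\bm\xi$, its arms are i.i.d.\ with law $\bm q$. After averaging over $\bm\xi$, each arm has law $\bm p$. Let $A_k:=\sum_{s\in\Out}|c_k(a_s)|$. By \eqref{eq.id1} and \eqref{eq.nu},
\begin{equation}\label{eq.AJ}
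\Epr[A_k]=2\rho_kn,\qquad J_k=A_k-\sum_j|c_k(j)|\nu_j\le A_k+v_k.
\end{equation}
The estimate that would be formed without delays is
\begin{equation}\label{eq.rtilde}
\tilde r_k:=-\frac1{p_k}\sum_{s\in\cT}\frac{p_{a_s}}{q_{a_s}}\,l_s(a_s)\,c_k(a_s).
\end{equation}
Given $\bm\xi$, it is a sum of $N$ independent terms. The term of slot $s$ has mean $-p_k^{-1}\sum_jp_jl_s(j)c_k(j)=\bm p^\top\bm l_s-l_s(k)$. By \eqref{eq.ratio} and \eqref{eq.id1}, its second moment is at most $p_k^{-2}\sum_j(p_j^2/q_j)c_k(j)^2\le2\rho_k/p_k^2$. Together with the first identity in \eqref{eq.id1}, this gives
\begin{equation}\label{eq.rmom}
\Epr[\tilde r_k\,|\,\bm\xi]=r_k,\qquad\Epr[\tilde r_k^2]\le r_k^2+\frac{2N(1-p_k)}{p_k},\qquad\sum_kp_k\tilde r_k=0.
\end{equation}
Finally, $\hat r_k$ and $\tilde r_k$ differ only through the slots in $\Out\cup\In$. Using $p_j/q_j\le2$ and \eqref{eq.AJ}, we obtain
\begin{equation}\label{eq.rdiff}
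p_k|\hat r_k-\tilde r_k|\le2(A_k+J_k)\le4A_k+2v_k.
\end{equation}

\section{Proofs for a single frame}

\subsection{Proof of Lemma \ref{lem.detect}}\label{app.detect}
Fix $k$, and let $W:=\sum_{s\in\Out}c_k(a_s)$ and $\iota:=\sum_{s\in\In}c_k(a_s)$. The number $\iota$ is a constant under $\Epr$. By \eqref{eq.nu},
\begin{equation}
v_k\ge\Big|\sum_jc_k(j)\nu_j\Big|=|W-\iota|.
\end{equation}
By \eqref{eq.id2} with $\bm z=\bm\xi/4$, we have $\Epr[W\,|\,\bm\xi]=\frac n4\big(\rho_k\xi_k-p_k\sum_{j\ne k}p_j\xi_j\big)$. It follows that
\begin{equation}
\Epr[W]=0,\qquad\Epr[\xi_kW]=\frac{\rho_kn}4,\qquad\big|\Epr[W\,|\,\bm\xi]\big|\le\frac{\rho_kn}2.
\end{equation}
Define
\begin{equation}\label{eq.vprime}
v':=\begin{cases}\xi_k(W-\iota),&\text{if }|\iota|\le\rho_kn/4,\\ \rho_kn/4-{\rm sign}(\iota)\,W,&\text{otherwise.}\end{cases}
\end{equation}
In both cases $v'\le|W-\iota|$. In the second case, this is because $v'\le{\rm sign}(\iota)(\iota-W)$. Hence, in both cases,
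\begin{equation}\label{eq.vprop}
v'\le v_k,\qquad\Epr[v']=\frac{\rho_kn}4,\qquad\Epr[v'\,|\,\bm\xi]\le\frac{3\rho_kn}4.
\end{equation}
The first two relations give $\rho_kn\le4\Epr[v_k]$. Then \eqref{eq.AJ} gives
\begin{equation}\label{eq.Av}
\Epr[A_k]\le8\,\Epr[v_k],\qquad J_k\le\Epr[A_k+v_k]\le9\,\Epr[v_k].
\end{equation}
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.opt}}
Fix $k$, take $v'$ from \eqref{eq.vprime}, and let $Z:=\tilde r_k+(32v'-4A_k)/p_k$. By \eqref{eq.rdiff} and \eqref{eq.vprop},
\begin{equation}\label{eq.Zlow}
\hat r_k+\frac{34v_k}{p_k}\ge\tilde r_k+\frac{32v_k-4A_k}{p_k}\ge Z.
\end{equation}
From \eqref{eq.AJ}, \eqref{eq.rmom}, \eqref{eq.vprop}, and $r_k,n\le N$, we get
\begin{equation}\label{eq.Zmean}
\Epr[Z]=r_k+\frac{8\rho_kn-8\rho_kn}{p_k}=r_k,\qquad
\Epr[Z\,|\,\bm\xi]\le r_k+\frac{24\rho_kn}{p_k}\le25N\le\frac{w_k}8.
\end{equation}

We next bound the fluctuation $Z_0:=Z-\Epr[Z\,|\,\bm\xi]$. Given $\bm\xi$, the variable $Z$ is a constant plus $\sum_{s\in\cT}\zeta_s$, where $\zeta_s$ depends only on $a_s$. The contributions of $\tilde r_k$, $v'$, and $A_k$ to $\zeta_s$ give
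\[
|\zeta_s|\le(2+32+4)\,|c_k(a_s)|/p_k=38\,|c_k(a_s)|/p_k.
\]
The $\zeta_s$ are independent given $\bm\xi$, and each $a_s$ has marginal law $\bm p$. Therefore \eqref{eq.id1} yields
\begin{equation}
\Epr[Z_0^2]\le\sum_{s\in\cT}\Epr[\zeta_s^2]\le\frac{1444N(1-p_k)}{p_k},\qquad
\Epr[(Z_0)_+]=\tfrac12\Epr|Z_0|\le\sum_{s\in\cT}\Epr|\zeta_s|\le76N\le\frac{w_k}8.
\end{equation}
For every real $x$, we have $(x-w_k/4)_+\le\min\{x^2/w_k,(x)_+\}$. By the definition of $\epsilon_k$, it follows that
\begin{equation}\label{eq.over}
\Epr\big[(Z_0-w_k/4)_+\big]\le\epsilon_k.
\end{equation}
Finally,
\begin{equation}
Y_k\stackrel{(a)}{\ge}Z+\epsilon_k-\big(Z+\epsilon_k-w_k/2\big)_+\stackrel{(b)}{\ge}Z+\epsilon_k-\big(Z_0-w_k/4\big)_+
\end{equation}
where (a) uses \eqref{eq.Zlow}, and (b) uses \eqref{eq.Zmean} and $\epsilon_k\le w_k/8$. Taking expectations and applying \eqref{eq.Zmean} and \eqref{eq.over} gives $\Epr[Y_k]\ge r_k$. \qed

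\subsection{Proof of Lemma \ref{lem.cost}}
Let $f(x):=\beta x\ln x-4\alpha\sqrt x$, so that $H(\bm x)=-\sum_kf(x_k)-4\alpha$. Let $D_f(x,p):=f(x)-f(p)-f'(p)(x-p)\ge0$. Since $\bm p$ is an interior maximizer in \eqref{eq.ftrl}, the number $G_k-f'(p_k)$ does not depend on $k$. Thus $\bm x^\top\bm G+H(\bm x)=\Psi(\bm G)-\sum_kD_f(x_k,p_k)$ for all $\bm x\in\Delta_K$. Dropping the constraint $\sum_kx_k=1$ gives
\begin{equation}\label{eq.psi1}
\Psi(\bm G+\bm Y)-\Psi(\bm G)\le\sum_k\Big(p_kY_k+\sup_{x\ge0}\big\{(x-p_k)Y_k-D_f(x,p_k)\big\}\Big).
\end{equation}
We have $f'(2p_k)-f'(p_k)=\beta\ln2+(2-\sqrt2)\alpha/\sqrt{p_k}\ge w_k/2\ge Y_k$. The concave function in braces is therefore non-increasing for $x\ge2p_k$, and the supremum may be taken over $[0,2p_k]$. There $|x-p_k|\le p_k$ and $f''(x)=\beta/x+\alpha x^{-3/2}\ge w_k/(4p_k)$. So the supremum is at most $p_k\psi_k(Y_k)$, where
\[
\psi_k(y):=\min\{|y|,\ 2y^2/w_k\}.
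\]
The function $\psi_k$ is non-decreasing in $|y|$. It satisfies $\psi_k(y+y')\le8y^2/w_k+2|y'|$, as one sees by treating $|y'|\le|y|$ and $|y'|>|y|$ separately.

Write $\hat r_k+34v_k/p_k+\epsilon_k=\tilde r_k+e_k$. Since the cap in \eqref{eq.Y} is positive, $Y_k\le\tilde r_k+e_k$ and $|Y_k|\le|\tilde r_k+e_k|$. Using $\sum_kp_k\tilde r_k=0$ in \eqref{eq.psi1}, we obtain
\begin{equation}\label{eq.psi2}
\Psi(\bm G+\bm Y)-\Psi(\bm G)\le8\sum_k\frac{p_k\tilde r_k^2}{w_k}+3\sum_kp_k|e_k|.
\end{equation}
By \eqref{eq.rmom}, the first term has expectation at most $8Q+16N\kappa$. By \eqref{eq.rdiff}, $p_k|e_k|\le4A_k+36v_k+p_k\epsilon_k$. With \eqref{eq.Av}, this gives $\Epr\sum_kp_k|e_k|\le68\,\Epr[V]+1500N\kappa$. Substituting both bounds in \eqref{eq.psi2} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.track}}
The update \eqref{eq.z} is a delayed gradient method for a convex surrogate of the loss. For $t\in\cT$, define
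\begin{equation}
\phi_t(\bm z):=\sum_jp_jl_t(j)\Big(y_j+\frac{y_j^2}2\Big),\quad y_j:=z_j-\bm p^\top\bm z,\qquad\text{and}\qquad g_{t,k}:=l_t(a_t)\,c_k(a_t).
\end{equation}
The function $\phi_t$ is convex, and $\phi_t(\bm z)\ge(\bm q(\bm z)-\bm p)^\top\bm l_t$. Since $\partial y_j/\partial z_k=c_k(j)$, we have $\partial\phi_t/\partial z_k=\sum_jq_j(\bm z)l_t(j)c_k(j)$. Hence, given all draws made before $a_t$, the vector $\bm g_t$ has mean $\nabla\phi_t(\bm z_t)$. Under the same conditioning, \eqref{eq.ratio} and \eqref{eq.id1} show that $|g_{t,k}|$ has mean at most $3\rho_k$, and $g_{t,k}^2$ has mean at most $3\rho_k/2$.

Choose the comparator $u_k:=40r_k/w_k$. It is constant under $\Etr$, and $|u_k|\le40N/w_k<1/4$. As in analyses of delayed gradient methods \cite{quanrud2015,joulani2016}, we also use the iterate without delays, $z^\circ_{t,k}:=\Pi[-\eta_k\sum_{s\in\cT,s<t}g_{s,k}]$. Convexity gives
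\begin{equation}\label{eq.tr0}
\Etr\sum_{t\in\cT}\big(l_t(a_t)-\bm p^\top\bm l_t\big)\le\sum_{t\in\cT}\phi_t(\bm u)+\Etr\sum_{t\in\cT}\bm g_t^\top(\bm z_t^\circ-\bm u)+\Etr\sum_{t\in\cT}\bm g_t^\top(\bm z_t-\bm z_t^\circ).
\end{equation}

For the first term, $\sum_jp_j(u_j-\bm p^\top\bm u)^2\le\sum_jp_ju_j^2$ and $w_k\ge1000N$ give
\begin{equation}\label{eq.tr1}
\sum_{t\in\cT}\phi_t(\bm u)\le-\sum_kp_ku_kr_k+\frac N2\sum_kp_ku_k^2\le-40Q+0.8Q.
\end{equation}

For the second term, note that $z^\circ_{t,k}$ minimizes $z^2/(2\eta_k)+z\sum_{s\in\cT,s<t}g_{s,k}$ over $[-1/4,1/4]$. The standard be-the-leader induction gives $\sum_{t\in\cT}g_{t,k}(z^\circ_{t+1,k}-u_k)\le u_k^2/(2\eta_k)$. Also $|z^\circ_{t,k}-z^\circ_{t+1,k}|\le\eta_k|g_{t,k}|$. Therefore
\begin{equation}\label{eq.tr2}
\Etr\sum_{t\in\cT}\bm g_t^\top(\bm z_t^\circ-\bm u)\le\sum_k\Big(\frac{u_k^2}{2\eta_k}+\frac32N\eta_k\rho_k\Big)=20Q+60N\kappa.
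\end{equation}

For the third term, let $n_i:=|\{s:\ t_{b-1}<s\le t_{b-1}+i<s+d_s\}|$ for $0\le i\le M$. Then $n_0=0$ and $n=n_N$. As $N$ is uniform on $[M]$, we have $\sum_{i=1}^Mn_i=M\bar n$. At slot $t=t_{b-1}+i+1$, the sums defining $z_{t,k}$ and $z^\circ_{t,k}$ differ only by incoming reports and by the $n_i$ reports of this frame that are still pending. Since $\Pi$ is non-expansive,
\[
|z_{t,k}-z^\circ_{t,k}|\le\eta_k\Big(J_k+\sum_{s\in\cT:\ s<t\le s+d_s}|g_{s,k}|\Big),\qquad\text{so}\qquad\Etr|z_{t,k}-z^\circ_{t,k}|\le\eta_k(J_k+3\rho_kn_i).
\]
Both iterates are determined before $a_t$ is drawn, and $3\rho_k\eta_k\le120/w_k\le0.12/M$. Consequently,
\begin{equation}\label{eq.tr3}
\Etr\sum_{t\in\cT}\bm g_t^\top(\bm z_t-\bm z_t^\circ)\le\sum_k3\rho_k\eta_k\sum_{i=0}^{N-1}(J_k+3\rho_kn_i)\le0.12\sum_k(J_k+3\rho_k\bar n).
\end{equation}
Substituting \eqref{eq.tr1}--\eqref{eq.tr3} in \eqref{eq.tr0}, and using $-19.2Q\le-16Q$, completes the proof. \qed

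\section{Proofs for the regret bounds}

\subsection{Proof of Lemma \ref{lem.master}}
At most $T-1$ pulls and $T-1$ reports occur before frame $B$. By \eqref{eq.V}, $U_B\le4(T-1)$. Hence $M_B\le1+4(T-1)/\ln2\le6T$ and $t_B\le7T$. For fixed losses and delays, all variables below thus take finitely many values.

\textbf{One frame.} Write $\E_b:=\E[\,\cdot\,|\,\cF_b]$ and $\delta_b:=\Psi_b(\bm G_{b+1})-\Psi_b(\bm G_b)$. The variables $Y_b(k)$, $V_b$, and $\delta_b$ vanish in tracking frames. For each such variable $X$, we therefore have $\E_b[\Epr X]=2\E_b[X]$. Averaging Lemmas \ref{lem.detect}--\ref{lem.cost} over $N_b$, and recalling $\bar n=\E_b[n]$, gives
\begin{gather*}
\E_b\sum_j(J_j+3\rho_j\bar n)\le42\,\E_b[V_b],\qquad\E_b[r_k]\le2\,\E_b[Y_b(k)],\\
-8\,\E_b[Q]\le\E_b\big[-2\delta_b+4516N_b\kappa+408V_b\big].
\end{gather*}
In a probing frame, $\Epr[l_t(a_t)]=\bm p^\top\bm l_t$. A tracking frame has probability $1/2$, so Lemma \ref{lem.track} yields
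\begin{align}
\E_b\sum_{t\in\cT_b}\big(l_t(a_t)-l_t(k)\big)&\le\E_b\Big[r_k-8Q+30N_b\kappa+0.06\sum_j(J_j+3\rho_j\bar n)\Big]\nonumber\\
&\le\E_b\big[2(Y_b(k)-\delta_b)+4546N_b\kappa+411V_b\big].\label{eq.oneframe}
\end{align}
Let $\theta_b:=\sum_{j\ne k}\sqrt{p_b(j)}$. Since $w_j\ge\alpha_b/\sqrt{p_j}$ and $1-p_k\le\theta_b$, we have
\begin{equation}\label{eq.kappa}
\kappa\le\frac1{\alpha_b}\sum_j(1-p_j)\sqrt{p_j}\le\frac{2\theta_b}{\alpha_b}.
\end{equation}

\textbf{Telescoping.} Put $\alpha_0=\beta_0=0$, so that $H_0=0$ and $\Psi_0(\bm G_1)=0$. The sequences $M_b$, $\alpha_b$, and $\beta_b$ are non-decreasing. As $H_B$ vanishes at the vertices of $\Delta_K$, we have $\sum_{b\le B}Y_b(k)=G_{B+1}(k)\le\Psi_B(\bm G_{B+1})$. Hence
\begin{align}
\sum_{b=1}^B\big(Y_b(k)-\delta_b\big)&\le\sum_{b=1}^B\big(\Psi_b(\bm G_b)-\Psi_{b-1}(\bm G_b)\big)\stackrel{(a)}{\le}\sum_{b=1}^B\big(H_b(\bm p_b)-H_{b-1}(\bm p_b)\big)\nonumber\\
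&\le\beta_B\ln K+4\sum_{b=1}^B(\alpha_b-\alpha_{b-1})\theta_b\label{eq.tele}
\end{align}
where (a) holds because $\bm p_b$ attains the maximum in $\Psi_b(\bm G_b)$ and is feasible in $\Psi_{b-1}(\bm G_b)$.

By \eqref{eq.par}, $\beta_B\ln K\le1000(\ln K+U_{B+1})$. For $b\ge2$, we have $\alpha_b^2-\alpha_{b-1}^2=N_{b-1}+M_b-M_{b-1}\le M_b$, and also $\alpha_1^2=M_1$. Thus
\begin{equation}\label{eq.alpha}
\alpha_b-\alpha_{b-1}\le M_b/\alpha_b\le2\,\E_b[N_b]/\alpha_b.
\end{equation}
Since $\{b\le B\}\in\cF_b$, we may multiply \eqref{eq.oneframe} by $\one(b\le B)$, sum over $b$, and take expectations. Using \eqref{eq.kappa}--\eqref{eq.alpha}, we arrive at
\begin{equation}
\E\sum_{t=1}^{t_B}\big(l_t(a_t)-l_t(k)\big)\le2000\ln K+2411\,\E[U_{B+1}]+9108\,\E\sum_{b=1}^B\frac{N_b\theta_b}{\alpha_b}.
\end{equation}
Finally, $\alpha_b\ge\sqrt t$ for every $t\in\cT_b$, which gives \eqref{eq.master}. \qed

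\subsection{Proof of Lemma \ref{lem.U}}
By \eqref{eq.V} and \eqref{eq.nu}, a frame of either type satisfies
\begin{equation}\label{eq.Vup}
V_b\le\sum_{s\in\Out_b\cup\In_b}2\big(1-p_b(a_s)\big).
\end{equation}
Call frame $b$ \emph{long} if $b\le B$ and $M_b>m$. This event belongs to $\cF_b$. As $M_1=1$ and $M_b$ is non-decreasing, the long frames are $b^\circ+1,\ldots,B$ for some $b^\circ\in[B]$. The inequality $M_{b^\circ}\le m$ implies $U_{b^\circ}<m\ln K$.

Sum \eqref{eq.Vup} over $b=b^\circ,\ldots,B$. Each term is at most $2$. Each slot appears at most twice, once as outgoing and once as incoming. We split the terms into three groups.

i) There are at most $2|\cS|$ terms with $s\in\cS$.

ii) A term with $s\notin\cS$ and $s\le t_{b^\circ}$ comes from $\In_{b^\circ}$, from $\Out_{b^\circ}$, or from $\bigcup_{b>b^\circ}\In_b$. In the first case, the report is pending at the end of slot $t_{b^\circ-1}$. In the other two cases, it is pending at the end of slot $t_{b^\circ}$. There are thus at most $3\sS$ such terms.

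iii) In every remaining term, frame $b$ is long, and $s\in\Out_{b'}\setminus\cS$ for a long frame $b'$, namely the frame containing $s$. Let $X$ be the sum of these terms.

We have shown that $U_{B+1}\le m\ln K+4|\cS|+6\sS+X$. It remains to bound $\E[X]$ in two ways.

\textbf{First bound.} Fix $t\le T$. Say that frame $b$ \emph{reaches} $t$ if $t_{b-1}<t\le t_{b-1}+M_b$, which is an event in $\cF_b$. Since $M_b$ is non-decreasing, these frames form an interval $b_0,\ldots,b_1$, where frame $b_1$ contains $t$. We have $\sum_{b=b_0}^{b_1-1}N_b<t-t_{b_0-1}\le M_{b_0}$, and hence $\sum_{b=b_0}^{b_1}N_b/M_b\le2$. Because $\E_b[N_b/M_b]\ge1/2$, the expected number of frames that reach $t$ is at most $4$. Given $\cF_b$, frame $b$ ends at $t$ with probability $1/M_b$ if it reaches $t$, and with probability zero otherwise. Therefore
\begin{equation}\label{eq.cut}
\Pr(\text{a long frame ends at slot }t)\le4/m.
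\end{equation}
Slot $s$ is outgoing from a long frame only if a long frame ends at one of the $d_s$ slots $s,\ldots,s+d_s-1$. By \eqref{eq.cut}, this has probability at most $4d_s/m$. Each such slot contributes at most $4$ to $X$, so $\E[X]\le16\DS/m$.

\textbf{Second bound.} Let $\mu_b:=1-p_b(k)$, so that $1-p_b(a)\le\mu_b+\one(a\ne k)$ for every arm $a$. The sets $\Out_b\setminus\cS$ and $\In_b\setminus\cS$ each have at most $\sS$ elements. Thus
\begin{equation}
X\le4\sS\sum_{b\text{ long}}\mu_b+4\sum_{b\text{ long}}\ \sum_{s\in\Out_b\setminus\cS}\one(a_s\ne k).
\end{equation}
Given $\cF_b$ and $N_b$, the set $\Out_b$ is fixed. By \eqref{eq.ratio}, each arm played in the frame differs from $k$ with probability at most $3\mu_b/2$. It follows that
\begin{equation}
\E[X]\le10\,\sS\,\E\sum_{b\text{ long}}\mu_b\le\frac{20\,\sS}m\,\E\sum_{b=1}^BN_b\mu_b
\end{equation}
where the last step uses $\E_b[N_b]\ge m/2$ for long frames. \qed

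\subsection{Proof of Theorem \ref{thm.adv}}
Set $\bm l_t:=\bm0$ for $t>T$. The left side of \eqref{eq.master} is then the regret against arm $k$ over $T$ slots. By the Cauchy--Schwarz inequality and $t_B\le7T$, the triple sum in \eqref{eq.master} is at most $2\sqrt{7KT}$.

Fix $\cS$. Among slots whose reports are pending at the same time, the $i$th most recent has delay at least $i$. Hence $\sS^2/2\le\DS$. Apply Lemma \ref{lem.U} with $m:=1+\lfloor\sqrt{\DS/\ln K}\rfloor$ to get
\begin{equation}
\E[U_{B+1}]\le\ln K+4|\cS|+17\sqrt{\DS\ln K}+6\sqrt{2\DS}\le\ln K+4|\cS|+28\sqrt{\DS\ln K}.
\end{equation}
Since $\ln K\le\sqrt{KT}$, Lemma \ref{lem.master} gives
\begin{equation}
\Reg_T\le C\big(8\sqrt{KT}+4|\cS|+28\sqrt{\DS\ln K}\big).
\end{equation}
The algorithm depends on neither $T$ nor $\cS$, so we may minimize over $\cS$. \qed

\subsection{Proof of Corollary \ref{cor}}
For i), let $\cS$ be the set of exceptional slots, so that $\DS\le dT$.

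For ii), condition on the losses and delays, and take $\cS:=\{t\le T:d_t>h\}$ with $h:=T^{1/(1+\lambda)}$. Then $\E|\cS|\le Th^{-\lambda}=h$ and $\E[\DS]\le T\int_0^hx^{-\lambda}dx=h^2/(1-\lambda)$. Theorem \ref{thm.adv} and Jensen's inequality give the claim. \qed

\subsection{Proof of Theorem \ref{thm.sto}}
Continue the i.i.d.\ losses beyond slot $T$. Lemmas \ref{lem.master} and \ref{lem.U} hold with $k=k^*$ for each realization of the losses, and hence also on average over them. Define
\begin{equation}
R:=\E\sum_{t=1}^{t_B}\gamma_{a_t},\qquad\Gamma:=\E\sum_{b=1}^BN_b\sum_{j\ne k^*}\gamma_jp_b(j).
\end{equation}
Both are finite because $t_B\le7T$. The arm $a_t$ and the event $\{t\le t_B\}$ are determined by the learner's randomization and by $\bm l_1,\ldots,\bm l_{t-1}$, so they are jointly independent of $\bm l_t$. The left side of \eqref{eq.master} therefore averages to $R$. Moreover, $\Reg_T=\E\sum_{t\le T}\gamma_{a_t}\le R$, and \eqref{eq.ratio} gives $\Gamma\le2R$.

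By the inequality between arithmetic and geometric means, $C\sqrt{p/t}\le\gamma_jp/8+2C^2/(\gamma_jt)$. Hence
\begin{equation}\label{eq.s1}
C\,\E\sum_{b=1}^B\sum_{t\in\cT_b}\sum_{j\ne k^*}\sqrt{\frac{p_b(j)}t}\le\frac\Gamma8+2C^2\sum_{j\ne k^*}\frac{1+\ln(7T)}{\gamma_j}.
\end{equation}
Next, fix $\cS$ and take $m:=1+\lfloor160\,C\sS/\gamma_{\min}\rfloor$. Since $\E\sum_{b\le B}N_b(1-p_b(k^*))\le\Gamma/\gamma_{\min}$, Lemma \ref{lem.U} gives
\begin{equation}\label{eq.s2}
C\,\E[U_{B+1}]\le C\big(m\ln K+4|\cS|+6\sS\big)+\frac\Gamma8.
\end{equation}
Substitute \eqref{eq.s1} and \eqref{eq.s2} in \eqref{eq.master}, and use $\Gamma/4\le R/2$. Rearranging gives
\begin{equation}
\Reg_T\le R\le4C^2\sum_{j\ne k^*}\frac{1+\ln(7T)}{\gamma_j}+2C\Big(2\ln K+4|\cS|+6\sS+\frac{160\,C\sS\ln K}{\gamma_{\min}}\Big).
\end{equation}
Because $\gamma_j\le1$, we have $\ln K\le K-1\le\sum_{j\ne k^*}1/\gamma_j$ and $\sS={\cal O}(\sS\ln K/\gamma_{\min})$. Minimizing over $\cS$ completes the proof. \qed

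\end{document}
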